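# Sharp Almost-Everywhere Efficiency Estimates and Duality for a Class of Multiobjective Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Huang and Pardalos proved that, under $(F,\alpha,\rho,d)$-convexity, a Kuhn–Tucker point of a multiobjective fractional program with positive weights is efficient. We strengthen this conclusion when the $p\ge2$ objectives share the scale function $\alpha$. Except for a set of objective vectors of zero $(p-1)$-dimensional measure, such a point minimizes the Kuhn–Tucker weighted sum of the ratios globally, up to an error of order $\delta^2\sqrt{\log(1/\delta)\log\log\log(1/\delta)}$ at small distances $\delta$ in the objective space. This order is optimal even for convex numerators and affine denominators, and the result is false without the common scale function. For comparable denominators we bound the Hausdorff dimension of the exceptional sets. If the weights are also comparable, we obtain an estimate independent of the number of variables and of the smoothness of the data. Almost-everywhere strong duality and sensitivity theorems follow.

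**Key words:** augmented Lagrangian, efficient solution, $(F,\alpha,\rho,d)$-convexity, law of the iterated logarithm, multiobjective fractional programming, weighted sum

## 1. Introduction

The multipliers at an efficient solution of a multiobjective program are usually read as prices of the objectives. In a convex program this reading is exact, because the solution minimizes the corresponding weighted sum. In a fractional program it is not exact: a sum of ratios with different denominators need not be even quasiconvex. This paper determines the size of the error at a typical solution.

The problem studied is

$$\text{(MFP)}\qquad \min\ \varphi(x)=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\Big)^T\quad\text{s.t.}\quad x\in S=\{x\in X: h(x)\le0\}.$$

Here $p\ge2$, the set $X\subset R^n$ is open, and $h=(h_1,\dots,h_m)^T$. The data are continuously differentiable, with $f_i\ge0$ and $g_i>0$ on $X$. We write $A=\varphi(S)+R^p_+$ for the attainable set and call $\varphi(x)$ the *value* of $x$.

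DEFINITION 1.1. A point $x_0\in S$ is *efficient* if no $x\in S$ satisfies $\varphi(x)\le\varphi(x_0)$ and $\varphi(x)\ne\varphi(x_0)$.

DEFINITION 1.2 ([15]). Let $F(x,x_0;\cdot)$ be sublinear on $R^n$, let $\alpha(x,x_0)>0$, and let $\rho$ and $d(x,x_0)$ be real. A function $u$ is *$(F,\alpha,\rho,d)$-convex at $x_0$* if

$$u(x)-u(x_0)\ge F\big(x,x_0;\alpha(x,x_0)\nabla u(x_0)\big)+\rho\,d^2(x,x_0),\qquad x\in X.$$

Our starting point is the main efficiency condition of Liang, Huang and Pardalos. We have simplified their expression for (2).

THEOREM 1.1 ([15, Theorem 2.1]). *Let $x_0\in S$, $\tau>0$, $\sum_i\tau_i=1$ and $\lambda\ge0$ satisfy*

$$\sum_{i=1}^p\tau_i\nabla\varphi_i(x_0)+\sum_{j=1}^m\lambda_j\nabla h_j(x_0)=0,\qquad \lambda_jh_j(x_0)=0\quad(j=1,\dots,m).\tag{1}$$

*Let $f_i$ and $-g_i$ be $(F,\alpha_i,\rho_i,d_i)$-convex at $x_0$, let $h_j$ be $(F,\beta_j,\zeta_j,c_j)$-convex at $x_0$, and suppose that for $x\in S$*

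$$\sum_{i=1}^p\frac{\tau_i\rho_i(1+\varphi_i(x_0))\,d_i^2(x,x_0)}{g_i(x_0)\,\alpha_i(x,x_0)}+\sum_{j=1}^m\frac{\lambda_j\zeta_j\,c_j^2(x,x_0)}{\beta_j(x,x_0)}\ge0.\tag{2}$$

*Then $x_0$ is efficient.*

Later work has mainly enlarged the class of admissible data. Examples are nonsmooth generalized convex functions [4, 9], quadratic ratios [20] and second-order conditions [8]. The conclusion there is efficiency in one of its standard senses. A stronger standard conclusion is proper efficiency [12], studied for ratios in [10, 13, 19]. It says that a cone somewhat larger than the negative orthant contains no attainable improvement. To compare that cone with the half-space determined by $\tau$, we use the following notion.

DEFINITION 1.3. Let $\sigma:[0,\infty)\to[0,\infty)$ be nondecreasing. The pair $(x_0,\tau)$ has *defect $\sigma$ with constant $M$* if

$$\tau^T\big(r-\varphi(x_0)\big)\ge-M\sigma\big(|r-\varphi(x_0)|\big)\qquad\text{for all }r\in A.\tag{3}$$

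Proper efficiency corresponds to a defect linear in $\delta=|r-\varphi(x_0)|$. The almost everywhere differentiability of monotone functions [7] gives a defect $o(\delta)$ at almost every point of the front, for suitable weights, but gives no rate. Generic second-order conditions such as [23] require more derivatives, and their constants depend on the data. We know of no earlier rate for (MFP) in the setting of Theorem 1.1.

Put $\omega(0)=0$ and, for $\delta>0$,

$$\omega(\delta)=\delta^2\ell(\delta),\qquad \ell(\delta)=\sqrt{\log\big(e^{e^e}+1/\delta\big)\,\log\log\log\big(e^{e^e}+1/\delta\big)}.$$

The function $\ell\ge1$ is decreasing, while $\delta\ell(\delta)$ and $\omega$ are increasing.

We consider pairs that satisfy the hypotheses of Theorem 1.1 with $\alpha_1=\dots=\alpha_p$. This case includes convex–concave, invex and $(F,\rho)$-convex programs. The results are as follows.

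- Outside a set of values of zero $(p-1)$-dimensional measure, the defect is $\omega$ (Theorem 2.1). No compactness, constraint qualification or further smoothness is assumed.
- If the denominators are comparable on $S$, the defect is $\delta^{1+\gamma}$ outside a set of dimension at most $p-2+\gamma$, for $0<\gamma<1$. For comparable weights, the constant in front of $\omega$ obeys a uniform distribution bound (Theorem 2.2).
- The function $\omega$ and the dimension $p-2+\gamma$ are optimal (Theorem 2.3). Equality of the $\alpha_i$ cannot be dropped (Example 2.1).

Theorem 2.1 is an almost-everywhere statement. It adds nothing to Theorem 1.1 if the values in question themselves form a null set.

The proofs use several known ideas. The change of variables in Lemma 2.3 is Minty's [18]. It was used for singular sets of monotone maps in [1], and for nearly monotone sets in [17]. The function $\ell$ comes from Makarov's law of the iterated logarithm [16], through the dyadic martingale of divided differences of a Zygmund function, as in [3]. The model for Theorem 2.1 is Alexandrov's theorem on convex functions [2]. The step specific to (MFP) is a splitting of multipliers and denominators into a nearly monotone part and a part of Zygmund type.

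Throughout, $q=p-1$, and $\hat r$ denotes the first $q$ coordinates of $r\in R^p$. The norm $|\cdot|$ is the maximum norm, $Q(y,\delta)$ is the closed cube with centre $y$ and radius $\delta$, and $\mathbf 1=(1,\dots,1)^T$. Hausdorff measure is $\mathcal H^s$, and all measures are outer measures.

Section 2 contains the efficiency estimates and their sharpness. Section 3 treats duality, and Section 4 closes with some remarks.

## 2. Efficiency Conditions

We first isolate the only consequence of generalized convexity that will be used.

DEFINITION 2.1. Let $x_0\in S$, $\tau>0$ and $\sum_i\tau_i=1$. The pair $(x_0,\tau)$ is *supported* if

$$\sum_{i=1}^p\tau_i\frac{g_i(x)}{g_i(x_0)}\big(\varphi_i(x)-\varphi_i(x_0)\big)\ge0\qquad\text{for all }x\in S.\tag{4}$$

LEMMA 2.1. *If the hypotheses of Theorem 1.1 hold with $\alpha_1=\dots=\alpha_p=\alpha$, then $(x_0,\tau)$ is supported. The point of any supported pair is efficient.*

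*Proof.* Fix $x\in S$, put $r=\varphi(x_0)\ge0$, and suppress the arguments $(x,x_0)$. We have $\nabla f_i(x_0)-r_i\nabla g_i(x_0)=g_i(x_0)\nabla\varphi_i(x_0)$. Hence sublinearity gives

$$\frac{f_i(x)-r_ig_i(x)}{\alpha\,g_i(x_0)}\ge F(\nabla\varphi_i(x_0))+\frac{\rho_i(1+r_i)d_i^2}{\alpha\,g_i(x_0)}.$$

Feasibility and complementarity give $0\ge F(\lambda_j\nabla h_j(x_0))+\lambda_j\zeta_jc_j^2/\beta_j$. Multiply the first inequalities by $\tau_i$ and add them to the second ones. By (1), (2) and $F(0)=0$, we obtain (4). Efficiency follows because the coefficients in (4) are positive. □

With a supported pair we associate the triple $(r,w,b)$ given by

$$r=\varphi(x_0),\qquad b_i=\frac{g_i(x_0)}{g_p(x_0)},\qquad w_i=\frac{\tau_i}{\tau_p\,b_i}.$$

Thus $w_p=b_p=1$ and $w_ib_i=\tau_i/\tau_p$. By (4), any two such triples satisfy

$$\sum_{i=1}^pw_ib_i'(r_i'-r_i)\ge0.\tag{5}$$

Fix $\kappa>1$ and put $B=[1/\kappa,\kappa]^q\times\{1\}$. Let $Z\subset R^p\times B\times B$ be any nonempty set such that (5) holds for every ordered pair of its elements. In Lemmas 2.2–2.6, the positive constants $C$ and $c$ depend only on $p$ and $\kappa$.

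Call $(r',b')\in R^p\times B$ *admissible* if (5) holds for all $(r,w,b)\in Z$. Call $(r,w)\in R^p\times B$ *valid* if (5) holds for all admissible $(r',b')$. The next lemma completes $Z$ to a family lying above every point of $R^q$.

LEMMA 2.2. *The set $U=\{r:(r,b)\text{ is admissible for some }b\}$ is the epigraph of a function $V:R^q\to R$ with Lipschitz constant $q\kappa^2$. The set*

$$\Gamma=\{(y,w,b):\ ((y,V(y)),w)\text{ is valid and }((y,V(y)),b)\text{ is admissible}\}$$

*is closed, and its fibre above each $y$ is nonempty, compact and convex. If $(r,w,b)\in Z$, then $r_p=V(\hat r)$ and $(\hat r,w,b)\in\Gamma$.*

*Proof.* The set $U$ is closed because $B$ is compact. If $r\in U$ and $u_p\ge\kappa^2\sum_{i\le q}|u_i|$, then $r+u\in U$. For $(r,w,b)\in Z$, the point $r$ belongs to $U$, and no point obtained by lowering its last coordinate does. These facts prove the assertions on $V$ and on $Z$.

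Closedness of $\Gamma$ and convexity of its fibres follow from the definitions. It remains to find a valid $w$ at each point of the graph of $V$.

Let $r\notin U$. For each $b\in B$, some $(r^a,w^a,b^a)\in Z$ satisfies $\sum_iw^a_ib_i(r_i^a-r_i)>0$. By compactness, finitely many indices $a$ suffice for all $b$. The minimax theorem then gives convex weights $\theta_a$ with

$$\sum_a\theta_a\sum_iw_i^ab_i(r_i^a-r_i)>0\qquad\text{for all }b\in B.$$

Put $w=\sum_a\theta_aw^a\in B$. For admissible $(r',b')$, split $r'-r=(r'-r^a)+(r^a-r)$. This shows that (5) holds, so $(r,w)$ is valid. Now let $r$ tend to $(y,V(y))$ from below and take a limit point of $w$. □

For a point of $\Gamma$ define $s,\mu\in R^q$ by

$$s_i=\sqrt{w_ib_i},\qquad \mu_i=\tfrac12\log(b_i/w_i).$$

Then $1/\kappa\le s_i\le\kappa$ and $|\mu|\le\log\kappa$. Take two points of $\Gamma$, and write $\Delta$ for the primed quantity minus the unprimed one. Since $w_ib_i'=s_is_i'e^{\Delta\mu_i}$, applying (5) in both orders gives

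$$-\sum_{i=1}^qs_is_i'e^{\Delta\mu_i}\Delta y_i\ \le\ \Delta V\ \le\ -\sum_{i=1}^qs_is_i'e^{-\Delta\mu_i}\Delta y_i.$$

Consequently

$$\sum_{i=1}^qs_is_i'\sinh(\Delta\mu_i)\,\Delta y_i\ge0,\tag{6}$$

$$\Big|\Delta V+\sum_{i=1}^qs_is_i'\,\Delta y_i\Big|\le C\,|\Delta\mu|\,|\Delta y|.\tag{7}$$

Inequality (6) will control $\mu$, and (7) will then control $s$. Let $\Omega(y,\delta)$ be the largest value of $|\Delta\mu|$ for two points of $\Gamma$ above $Q(y,\delta)$.

LEMMA 2.3. *Let the points $y_a$ lie in a cube of side one, let $0<\delta_a\le1$, and let the cubes $Q(y_a,2\delta_a)$ be disjoint. Then*

$$\sum_a\delta_a^{\,q-1}\,\Omega(y_a,\delta_a)\le C.\tag{8}$$

*Proof.* Partition $B\times B$ into at most $C$ small cells, each with a reference value $\bar s$ of $s$. Take the cells so small that, for two points with $(w,b)$ in the same cell, $s_is_i'\sinh(\Delta\mu_i)/\Delta\mu_i$ differs from $\bar s_i^2$ by at most $\bar s_i^2/2$. The quotient $\sinh(0)/0$ is read as $1$.

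For the inner product $\langle u,v\rangle=\sum_i\bar s_i^2u_iv_i$, inequality (6) gives $\langle\Delta\mu,\Delta y\rangle\ge-\frac12\|\Delta\mu\|\|\Delta y\|$. Hence $\|\Delta\mu+\Delta y\|^2\ge\frac12(\|\Delta\mu\|^2+\|\Delta y\|^2)$. Within each cell we therefore have

$$|\Delta(y+\mu)|\ge c\max\{|\Delta y|,|\Delta\mu|\}.\tag{9}$$

The part of $\Gamma$ above $Q(y_a,\delta_a)$ is compact and projects onto this cube with connected fibres, so it is connected. Some coordinate of $\mu$ therefore runs through an interval of length $\Omega(y_a,\delta_a)$ on it. Choose there at least $\Omega(y_a,\delta_a)/\delta_a$ points whose values of $\mu$ are at least $\delta_a$ apart.

Two distinct chosen points, with indices $a$ and $a'$ (possibly equal), satisfy

$$\max\{|\Delta y|,|\Delta\mu|\}\ge(\delta_a+\delta_{a'})/2.$$

By (9), for each cell, the open cubes of radius $c\delta_a/2$ about the corresponding points $y+\mu$ are disjoint. They lie in a set of diameter at most $C$. Adding their volumes and summing over the cells gives (8). □

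LEMMA 2.4. *Fix $(y,w^0,b^0)\in\Gamma$. Let $\eta(\delta)$ be the largest value of $|s'-s^0|$ on the part of $\Gamma$ above $Q(y,\delta)$. Then*

$$\eta(\theta\delta)\le C\theta\,\eta(\delta)+C\,\Omega(y,\delta),\qquad0<\theta\le1.\tag{10}$$

*Moreover, for each $\delta>0$ there is a matrix $T$ such that every point of $\Gamma$ above $y'\in Q(y,\delta)$ satisfies*

$$|s'-s^0-T(y'-y)|\le C\big(\eta(\delta)^2+\Omega(y,\delta)\big),\tag{11}$$

$$\Big|V(y')-V(y)+\sum_{i=1}^qw_i^0b_i^0(y_i'-y_i)\Big|\le C\delta\big(\eta(\delta)+\Omega(y,\delta)\big).\tag{12}$$

*Proof.* Inequality (12) follows from (7) on replacing $s_i'$ by $s_i^0$.

For $k\le q$, let $s^k$ come from a point of $\Gamma$ above $y+\delta e_k$. Apply (7) along the three sides of the triangle $y,\ y',\ y+\delta e_k$. The values of $V$ cancel, leaving

$$\Big|\,\delta s_k^k(s_k'-s_k^0)-\sum_{i=1}^qs_i'(s_i^k-s_i^0)(y_i'-y_i)\Big|\le C\delta\,\Omega(y,\delta).\tag{13}$$

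Taking $|y'-y|\le\theta\delta$ and dividing by $\delta s_k^k$ proves (10).

Replacing the factor $s_i'$ in the sum in (13) by $s_i^0$ costs at most $C\delta\eta(\delta)^2$. This proves (11), with $T_{ki}=s_i^0(s_i^k-s_i^0)/(\delta s_k^k)$. □

The next lemma is a distributional form of the upper law of the iterated logarithm. We include its standard proof.

LEMMA 2.5. *Let $(\mathcal F_j)$ be a filtration. Let $a_j$ be $\mathcal F_{j-1}$-measurable, and let $\varepsilon_j$ be an $\mathcal F_j$-measurable fair sign independent of $\mathcal F_{j-1}$. Put $Y_j=\sum_{i\le j}a_i\varepsilon_i$. If $P(\sup_j|a_j|>M)\le D/M$ for all $M>0$, then*

$$P\Big(\sup_{j\ge1}|Y_j|/\ell(2^{-j})>M\Big)\le CD/M\qquad\text{for all }M>0.$$

*Proof.* Suppose first that $|a_j|\le1$. The maximal form of Azuma's inequality [6] states that $P(\max_{j\le J}|Y_j|>x)\le2e^{-x^2/(2J)}$. Apply it to the blocks $2^k\le j<2^{k+1}$, and use $\ell(2^{-2^k})^2\ge c\,2^k\log(k+2)$. For $u$ at least an absolute constant $u_0$, we get

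$$P\Big(\sup_j|Y_j|/\ell(2^{-j})>u\Big)\le\sum_{k\ge0}2(k+2)^{-cu^2}\le Ce^{-c'u^2}.$$

The event that $a_i$ is the first nonzero coefficient belongs to $\mathcal F_{i-1}$, and the same bound holds conditionally on it. So the bound may be multiplied by $P(\text{some }a_j\ne0)$.

In general, discard the event $\sup_j|a_j|>M$. For $\nu=0,1,\dots$, let $Y^\nu$ retain the terms with $2^{-\nu-1}M<|a_j|\le2^{-\nu}M$. Such a term exists with probability at most $2^{\nu+1}D/M$. Apply the first case to $2^\nu Y^\nu/M$ with $u=u_02^{\nu/2}$. The exceptional probabilities sum to at most $CD/M$. Outside these events,

$$|Y_j|\le\sum_\nu u_02^{-\nu/2}M\,\ell(2^{-j})\le4u_0M\,\ell(2^{-j}).$$

Rescaling $M$ finishes the proof. □

LEMMA 2.6. *There is a function $K:R^q\to[1,\infty]$ such that $\{K>M\}$ has measure at most $C/M$ in every cube of side one. If $(y,w^0,b^0)$ and $(y',w',b')$ belong to $\Gamma$, $\delta>0$ and $|y'-y|\le\delta$, then*

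$$|w'-w^0|+|b'-b^0|\le K(y)\,\delta\ell(\delta),\tag{14}$$

$$\Big|V(y')-V(y)+\sum_{i=1}^qw_i^0b_i^0(y_i'-y_i)\Big|\le K(y)\,\omega(\delta).\tag{15}$$

*Proof.* After a translation it suffices to treat $y\in[0,1)^q$. Put

$$L(y)=1+\sup_{0<\delta\le1}\Omega(y,\delta)/\delta.$$

For $M\ge2$, each point with $L(y)>M$ has a radius $\delta\le1$ with $\Omega(y,\delta)>M\delta/2$. By Vitali's covering lemma, there are disjoint cubes $Q(y_a,2\delta_a)$ of this kind whose fivefold dilates cover $\{L>M\}$. Lemma 2.3 gives $\sum_a\delta_a^q\le C/M$. Hence $\{L>M\}$ has measure at most $C/M$. For $M<2$ this bound is trivial.

Suppose that $L=L(y)<\infty$. For $\delta\le1/L$, apply (10) at the radius $\sqrt{\delta/L}$ with $\theta=\sqrt{L\delta}$. Since $s$ is bounded, this yields $\eta(\delta)\le C\sqrt{L\delta}$. For $\delta>1/L$ the same estimate is trivial. Thus (11) becomes

$$|s'-s^0-T(y'-y)|\le CL(y)\,\delta,\qquad y'\in Q(y,\delta),\quad\delta\le1.\tag{16}$$

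Let $\tilde s(y)$ be the lexicographically smallest value of $s$ above $y$. This is a Borel function, because $\Gamma$ is closed and $B$ is compact. Fix $k,l\le q$. Let $y^{j,-}$ and $y^{j,+}$ be obtained by replacing $y_k$ with the endpoints of the dyadic interval of length $2^{-j}$ that contains it. Define

$$Y_j^{kl}(y)=2^j\big(\tilde s_l(y^{j,+})-\tilde s_l(y^{j,-})\big),\qquad j\ge0.$$

Let $\mathcal F_j$ be generated by the first $j$ binary digits of $y_k$ and by all the other coordinates. Then $Y^{kl}_{j+1}-Y^{kl}_j=a_{j+1}\varepsilon_{j+1}$. Here $\varepsilon_{j+1}$ is the sign given by the next digit, and $a_{j+1}$ is $2^j$ times the second difference of $\tilde s_l$ on the endpoints and midpoint of the interval.

Those three points lie in $Q(y,2^{-j})$. So (16), with $\delta=2^{-j}$, gives

$$|a_{j+1}|\le CL(y),\qquad |Y_j^{kl}(y)-T_{lk}|\le CL(y).\tag{17}$$

Also $|Y_0^{kl}|\le C$. By Lemma 2.5, the function

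$$K_0(y)=L(y)+\max_{k,l}\ \sup_{j\ge0}\ |Y_j^{kl}(y)|/\ell(2^{-j})$$

exceeds $M$ on a set of measure at most $C/M$.

From (16) and (17) we obtain $\eta(2^{-j})\le CK_0(y)2^{-j}\ell(2^{-j})$. Therefore

$$\eta(\delta)+\Omega(y,\delta)\le CK_0(y)\,\delta\ell(\delta)$$

for $\delta\le1$, and by boundedness also for $\delta>1$. Now $w_i=s_ie^{-\mu_i}$ and $b_i=s_ie^{\mu_i}$, which gives (14). Inequality (12) gives (15). In both we may take $K=CK_0$. □

We can now prove the main result.

THEOREM 2.1. *For every problem (MFP) there is a set $N\subset R^p$ with $\mathcal H^{p-1}(N)=0$ and the following property. Let $(x_0,\tau)$ be supported; in particular, it may satisfy the hypotheses of Theorem 1.1 with $\alpha_1=\dots=\alpha_p$. Then $x_0$ is efficient. If $\varphi(x_0)\notin N$, there is an $M<\infty$ such that*

$$\tau^T\big(r-\varphi(x_0)\big)\ge-M\,\omega\big(|r-\varphi(x_0)|\big)\qquad\text{for all }r\in A.$$

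*Proof.* For $\kappa=2,3,\dots$, let $Z_\kappa$ consist of the triples of supported pairs with $w,b\in B$. Whenever $Z_\kappa\ne\emptyset$, let $V_\kappa$ and $K_\kappa$ be given by Lemmas 2.2 and 2.6, and put

$$E_\kappa=\{\hat r:(r,w,b)\in Z_\kappa\}.$$

Let $N$ consist, over all $\kappa$, of the points $(y,V_\kappa(y))$ such that $y\in\overline{E_\kappa}$ and either $K_\kappa(y)=\infty$ or $y$ is not a Lebesgue density point of $\overline{E_\kappa}$. The functions $V_\kappa$ are Lipschitz, so $\mathcal H^q(N)=0$.

Let the triple $(r^0,w^0,b^0)$ of $(x_0,\tau)$ belong to $Z_\kappa$, with $r^0\notin N$, and put $y^0=\hat r^0$. From here on, constants may depend on this triple.

By density, $\operatorname{dist}(y,E_\kappa)=o(|y-y^0|)$ as $y\to y^0$. Hence there is a $\delta_0>0$ such that, for $0<\delta\le\delta_0$, we can choose a point $y^a\in E_\kappa$ within $\delta$ of each vertex of $Q(y^0,3\delta)$. The convex hull of these points contains $Q(y^0,2\delta)$. By Lemmas 2.2 and 2.6, their triples $(r^a,w^a,b^a)$ satisfy

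$$|r^a-r^0|\le C\delta,\qquad|w^a-w^0|+|b^a-b^0|\le C\delta\ell(\delta),\qquad|\tau^T(r^a-r^0)|\le C\omega(\delta).\tag{18}$$

Take $x\in S$ and $r\ge\varphi(x)$, with $0<\delta=|r-r^0|\le\delta_0$. Define a probability vector by

$$\pi_i=w_i^0g_i(x)\Big/\sum_jw_j^0g_j(x).$$

Inequality (4) for the pair with triple $(r^a,w^a,b^a)$ gives $\sum_i\pi_i(w_i^a/w_i^0)(r_i-r_i^a)\ge0$. In view of (18),

$$\pi^T(r-r^a)\ge-C\omega(\delta),\tag{19}$$

where $C$ does not depend on $x$.

Put $\xi=\tau^T(r-r^0)$. The point $r-\xi\mathbf 1$ lies on the hyperplane through $r^0$ with normal $\tau$, within $2\delta$ of $r^0$. Choose a convex combination $\bar r$ of the $r^a$ that has the same first $q$ coordinates as $r-\xi\mathbf 1$. The last estimate in (18) shows that $|\bar r-(r-\xi\mathbf 1)|\le C\omega(\delta)$. Averaging (19) therefore gives

$$\xi\ge\pi^T(r-\bar r)-C\omega(\delta)\ge-C\omega(\delta).$$

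Finally, for $\delta>\delta_0$ we have $\xi\ge-\delta\ge-\omega(\delta)/\delta_0$. □

More can be said when the denominators are comparable on $S$, which is automatic if $S$ is compact.

THEOREM 2.2. *Suppose that $g_i\le\kappa_0g_j$ on $S$ for all $i,j$.*

(i) *Consider the supported pairs with $\tau_i\le\kappa_0\tau_j$ for all $i,j$ that fail to have defect $\omega$ with constant $M$. In any cube of side one, their values form a set of $\mathcal H^{p-1}$-measure at most $C/M$. The constant $C$ depends only on $p$ and $\kappa_0$.*

(ii) *Let $0<\gamma<1$. Every supported pair whose value lies outside a set of zero $\mathcal H^{p-2+\gamma}$-measure has defect $\delta^{1+\gamma}$ with some constant.*

(iii) *Every supported pair whose value lies outside a set of $\sigma$-finite $\mathcal H^{p-2}$-measure has a defect that is $o(\delta)$ as $\delta\to0$. For $p=2$ the exceptional set is countable.*

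*Proof.* Use the sets $Z_\kappa$ of the preceding proof, with $\kappa\ge\kappa_0$. By (4), the pair $(r,g(x)/g_p(x))$ is admissible whenever $x\in S$ and $r\ge\varphi(x)$. Thus $A$ lies in the epigraph of $V=V_\kappa$. For a supported pair with triple $(r^0,w^0,b^0)\in Z_\kappa$, and for $r\in A$, it follows that

$$\tau^T(r-r^0)\ge\tau_p\Big(V(\hat r)-V(\hat r^0)+\sum_{i=1}^qw_i^0b_i^0(r_i-r_i^0)\Big).\tag{20}$$

(i) Take $\kappa=\kappa_0^2+1$, so that $Z_\kappa$ contains all the triples concerned. By (15) and (20), each pair has defect $\omega$ with constant $K(\hat r^0)$. The claim follows from Lemma 2.6 and the Lipschitz bound on $V$.

For (ii) and (iii) it suffices to treat one $\kappa$ and one cube of side one. By (12) and (20), we need only estimate $\eta(\delta)+\Omega(y,\delta)$ for $\delta\le1$.

(ii) Put $L_\gamma(y)=\sup_{0<\delta\le1}\Omega(y,\delta)/\delta^\gamma$. By Vitali's lemma and (8), the set $\{L_\gamma>M\}$ is covered by cubes whose radii satisfy $\sum_a\delta_a^{q-1+\gamma}\le C/M$. Hence $\mathcal H^{q-1+\gamma}(\{L_\gamma=\infty\})=0$.

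At any other point, choose $\theta<1$ in (10) so that $C\theta\le\theta^\gamma/2$. The numbers $u_j=\eta(\theta^j)\theta^{-j\gamma}$ then satisfy

$$u_{j+1}\le u_j/2+C\theta^{-\gamma}L_\gamma(y),$$

so they are bounded. Thus $\eta(\delta)+\Omega(y,\delta)=O(\delta^\gamma)$.

(iii) Fix $\epsilon>0$ and consider the points with $\Omega(y,\delta)>\epsilon$ for every $\delta>0$. By (8), a maximal disjoint family of cubes $Q(y_a,2\delta)$ centred at such points has at most $C\delta^{1-q}/\epsilon$ members. The doubled cubes cover all these points, which therefore form a set of finite $\mathcal H^{q-1}$-measure.

Outside the union of these sets for $\epsilon=1,\frac12,\frac13,\dots$, we have $\Omega(y,\delta)\to0$. Then (10) gives $\limsup_{\delta\to0}\eta(\delta)\le C\theta$ for every $\theta$, so $\eta(\delta)\to0$. □

The following theorem shows that these rates cannot be improved. Its proof uses two published results.

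- **Convex extension** (Azagra and Mudarra [5]). Let $E\subset R^n$ be compact, and let $\Phi:E\to R$ and $G:E\to R^n$ be continuous. Suppose that $\Phi(x')\ge\Phi(x)+G(x)^T(x'-x)$ on $E$, with equality only if $G(x')=G(x)$. Then $\Phi$ has a convex $C^1$ extension to $R^n$ whose gradient on $E$ is $G$.
- **Lacunary law of the iterated logarithm** (Weiss [24]). For almost every $y$,
$$\limsup_{J\to\infty}\ (J\log\log J)^{-1/2}\sum_{j=1}^J\cos(2^jy)=1.$$

Call (MFP) *classical* if $S$ is a compact polyhedron given by affine constraints, the $f_i$ are convex and the $g_i$ are affine. In such a problem, every solution of (1) with positive weights satisfies the hypotheses of Theorem 1.1 with $\alpha_i=1$.

THEOREM 2.3. *Let $p\ge2$, and let $\sigma$ be nondecreasing with $\sigma(\delta)=o(\omega(\delta))$ as $\delta\to0$.*

(i) *There is a classical problem with a set of solutions of (1), with positive weights, whose values have positive $\mathcal H^{p-1}$-measure. At none of these points does (3) hold, whatever $\tau>0$ and $M$ are chosen.*

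(ii) *Let $0<\gamma'<\gamma<1$. There is a classical problem in which the solutions of (1) with positive weights that fail to have defect $\delta^{1+\gamma}$ have values forming a set of Hausdorff dimension at least $p-2+\gamma'$.*

(iii) *Theorem 2.2(i) is false with $\sigma$ in place of $\omega$, even for $p=2$, $n=3$ and affine $f_i,g_i,h_j$.*

*Proof.* First let $p=2$. Suppose that $V$ is Lipschitz on $[1,2]$, that $w,b:[1,2]\to[1/\kappa,\kappa]$ are continuous, and that

$$V(y')-V(y)+w(y)\,b(y')\,(y'-y)>0\qquad(y'\ne y).\tag{21}$$

On the curve $x(y)=(y\,b(y),\,b(y))$, prescribe $\Phi=V(y)$ and $G=w(y)(-1,y)^T$. Inequality (21) is exactly the strict form of the extension condition. So $\Phi$ extends to a convex $C^1$ function on $R^2$. Consider the problem

$$\min\ \big(x_1/x_2,\ \Phi(x)\big)\quad\text{s.t.}\quad1/\kappa\le x_2\le\kappa,\quad x_2\le x_1\le2x_2.\tag{22}$$

Take for $X$ a small bounded neighbourhood of this polygon. Adding a constant to $V$ and $\Phi$ makes $\Phi\ge0$ on $X$.

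The point $x(y)$ has value $(y,V(y))$. It satisfies (1) with $\lambda=0$ and $\tau$ proportional to $(w(y)b(y),1)$. Suppose that (3) holds there for some $\tau>0$ and some $y\in(1,2)$. Adding the inequalities for $y+\delta$ and $y-\delta$ gives

$$D_\delta V(y):=V(y+\delta)+V(y-\delta)-2V(y)\ge-C\sigma(C\delta)\tag{23}$$

for small $\delta$.

(i) For a small $\epsilon>0$, put

$$V(y)=-y+\epsilon\sum_{j\ge1}4^{-j}\cos2^jy,\qquad t=-V',\qquad w=\sqrt t\,e^{-y},\qquad b=\sqrt t\,e^{y}.$$

Write $u=y'-y$. On the interval between $y$ and $y'$, the trapezoidal rule integrates $2^{-j}\sin2^jy$ with error at most $C\min\{2^j|u|^3,\,2^{-j}|u|\}$. Summing over $j$ gives

$$\Big|V(y')-V(y)+\tfrac12\big(t(y)+t(y')\big)u\Big|\le C\epsilon u^2.$$

Also $|t(y')-t(y)|\le C\epsilon|u|^{1/2}$. Hence the arithmetic and geometric means of $t(y)$ and $t(y')$ differ by at most $C\epsilon^2|u|$. The left side of (21) is therefore at least

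$$\sqrt{t(y)t(y')}\,(e^u-1)u-C\epsilon u^2.$$

For small $\epsilon$ this is positive whenever $0<|u|\le1$. So (21) holds.

For $\delta=2^{-J}$ we have

$$D_\delta V(y)=-2\epsilon\sum_{j\ge1}4^{-j}(1-\cos2^j\delta)\cos2^jy=-\epsilon\delta^2\Big(\sum_{j=1}^J\cos2^jy+O(1)\Big).$$

By Weiss's theorem,

$$\liminf_{\delta\to0}D_\delta V(y)/\omega(\delta)<0\qquad\text{for almost every }y.\tag{24}$$

This is incompatible with (23).

(ii) Let $E\subset[1,2]$ be a self-similar Cantor set of dimension $\gamma'$. Its natural measure $\nu$ satisfies $\nu([y-\delta,y+\delta])\ge c\delta^{\gamma'}$ for $y\in E$ and $\delta\le1$. Put

$$b(y)=y+\nu([1,y]),\qquad w=1,\qquad V(y)=-\int_1^yb(u)\,du.$$

Since $b$ is continuous and strictly increasing, (21) holds. For $y\in E\cap(1,2)$ and small $\delta$, we have $D_\delta V(y)\le-c\delta^{1+\gamma'}$. This excludes (23) with $\sigma(\delta)=\delta^{1+\gamma}$.

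For $p>2$, add variables $z_2,\dots,z_{p-1}\in[1,2]$ to (22) and use the objectives

$$\Big(x_1/x_2,\ z_2,\dots,z_{p-1},\ \Phi(x)-\sum_iz_i+\text{const}\Big).$$

The exceptional parameter sets in (i) and (ii) are then multiplied by the cube $[1,2]^{p-2}$, which proves both statements.

(iii) Take $V,w,b$ from (i), and let $G_J$ be a grid of mesh $1/J$ in $[1,2]$. Minimize $(x_1/x_2,\,x_3)$ subject to the constraints of (22) and

$$x_3\ge V(y)-w(y)(x_1-yx_2),\qquad y\in G_J.$$

A constant, independent of $J$, is added to $V$ to keep $x_3$ positive.

Apply Lemma 2.2 to the triples $((y,V(y)),(w(y),1),(b(y),1))$ with $y\in G_J$. It yields uniformly Lipschitz functions $V_J$ that equal $V$ on $G_J$, so $V_J\to V$ uniformly on $[1,2]$. It also shows that each $(y,V_J(y))$, $y\in[1,2]$, is the value of a supported pair of this problem with $\kappa^{-2}\le\tau_1/\tau_2\le\kappa^2$.

Suppose that Theorem 2.2(i) held with $\sigma$. For one large $M$ and every $J$, inequality (23) would then hold for $V_J$, with constants independent of $J$, on a measurable set of points $y$ of measure at least $1/2$. It would hold for all $\delta$ with $y\pm\delta\in[1,2]$. The points belonging to infinitely many of these sets also have measure at least $1/2$. At those points (23) passes to the limit $V$, contradicting (24). □

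EXAMPLE 2.1. Equality of the $\alpha_i$ is needed in Theorem 2.1. Let $X=(0,3)$, $S=[1,2]$, $g_1=g_2=1$ and $\varphi(x)=(x,V(x))$, where

$$V(x)=5-x+\sum_{j\ge1}4^{-j}n_j^{-1}\cos n_jx,\qquad n_j=2^{2^j}.$$

Then $V$ is $C^1$ and $V'<0$. Take $F(x,x_0;u)=(x-x_0)u$, $\rho_i=0$, $\alpha_1=1$ and

$$\alpha_2(x,x_0)=\frac{V(x)-V(x_0)}{V'(x_0)(x-x_0)},\qquad\alpha_2(x_0,x_0)=1.$$

With these parameters Theorem 1.1 applies at every $x_0\in S$.

For $\delta=\pi/n_j$, the terms of index greater than $j$ contribute nothing to the second difference. Hence

$$D_\delta V(x)=-4^{1-j}n_j^{-1}\cos n_jx+O(\delta^{3/2}),\qquad 4^{-j}=(\log_2n_j)^{-2}.$$

By Fatou's lemma, $\cos n_jx>1/2$ for infinitely many $j$ on a set of positive measure. On that set, (23) excludes the defect $\delta^{1+\gamma}$ for every $\gamma>0$.

## 3. Duality

Liang, Huang and Pardalos [15] set aside the Wolfe dual, whose objective adds multiplier terms to the ratios, and use the Mond–Weir, Schaible and Bector duals instead. Theorem 2.1 identifies the correction needed, almost everywhere, to price the ratios additively.

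For $y\in R^q$, consider

$$(\mathrm P_y)\qquad v(y)=\inf\{\varphi_p(x):x\in S,\ \varphi_i(x)\le y_i,\ i=1,\dots,q\}.$$

### 3.1. AUGMENTED LAGRANGIAN DUAL

Let $\sigma$ be nondecreasing with $\sigma(0)=0$. Following Rockafellar [21] and Rockafellar and Wets [22], define

$$(\mathrm D_y^\sigma)\qquad\max_{t\in R^q_+,\ M\ge0}\ \ \inf_{r\in A}\ \big\{r_p+t^T(\hat r-y)+M\sigma(|\hat r-y|)\big\}.$$

The choice $\sigma=0$ gives the ordinary Lagrangian dual. The choice $\sigma(\delta)=\delta^2$ gives the quadratic augmented dual, up to the choice of norm.

THEOREM 3.1 (Weak Duality). *No objective value of $(\mathrm D_y^\sigma)$ exceeds $v(y)$.*

*Proof.* If $x$ is feasible for $(\mathrm P_y)$, then $r=(y,\varphi_p(x))$ belongs to $A$ and gives the value $\varphi_p(x)$. □

THEOREM 3.2 (Strong Duality).

(i) *Let $(x_0,\tau)$ be supported, with $r^0=\varphi(x_0)\notin N$ and $y=\hat r^0$. Then $(\mathrm D_y^\omega)$ attains the value $v(y)=r_p^0$ at $t=\hat\tau/\tau_p$ and some $M$.*

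(ii) *Let $S$ be convex, the $f_i$ convex and the $g_i$ concave on $S$. For almost every $y$ at which $(\mathrm P_y)$ has a solution, $(\mathrm D_y^\omega)$ attains the value $v(y)$.*

(iii) *If $\sigma=o(\omega)$ at zero, then (ii) is false for $(\mathrm D_y^\sigma)$. In particular, it is false for $\sigma(\delta)=\delta^2$.*

*Proof.* (i) Efficiency gives $v(y)=r_p^0$. We must find $M$ such that, for all $r\in A$ and with $\delta=|\hat r-y|$,

$$r_p\ge r_p^0-t^T(\hat r-y)-M\omega(\delta).\tag{25}$$

For $\delta=0$ this is efficiency.

Let $M_0$ be the constant of Theorem 2.1 divided by $\tau_p$. Put $C_0=1+\sum_it_i$ and $M=M_0C_0^2+1$. Suppose that (25) fails for some $r$ with $0<M\omega(\delta)\le\delta$. Raise $r_p$ until equality holds in (25). The new point lies in $A$, within $C_0\delta$ of $r^0$. Since $\omega(C_0\delta)\le C_0^2\omega(\delta)$, it contradicts Theorem 2.1.

The remaining values of $\delta$ are bounded away from zero. For them, (25) follows from $r_p\ge0$ after $M$ is increased.

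(ii) Let $x_0$ solve $(\mathrm P_y)$ and put $r=(y,v(y))\ge0$. The convex system $f_i-r_ig_i<0$, $i=1,\dots,p$, has no solution in $S$. By the theorem of the alternative [11], some nonzero $w\ge0$ satisfies

$$\sum_iw_i(f_i-r_ig_i)\ge0\quad\text{on }S.$$

Let $I=\{i:w_i>0\}$. Evaluation at $x_0$ shows that $\varphi_i(x_0)=r_i$ for $i\in I$.

If $p\notin I$, then $y$ is a boundary point of $\{v<\infty\}$. This boundary meets each line parallel to $\mathbf 1$ at most once, so it is null. If $I=\{p\}$, then $x_0$ minimizes $\varphi_p$ on $S$, and $t=0$, $M=0$ suffice.

In the remaining case, $x_0$ with weights proportional to $w_ig_i(x_0)$ is supported for the problem with objectives indexed by $I$. Apply (i) to that problem and put $t_i=0$ for $i\notin I$. The excluded vectors $(y_i)_{i\in I\setminus\{p\}}$ form a null set, hence so do the excluded $y$. There are finitely many sets $I$.

(iii) In the problem of Theorem 2.3(i) with $p=2$, we have $v=V$ on $[1,2]$. Attainment of the value $v(y)$ would imply (23). By (24), this is impossible for almost every $y\in[1,2]$. □

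### 3.2. SENSITIVITY

In the convex–concave case the estimate is two-sided. Outside $N$, the Kuhn–Tucker weights therefore predict the exchange between the objectives with error $O(\omega)$.

THEOREM 3.3. *Let $S$ be convex, the $f_i$ convex and the $g_i$ concave on $S$. Let $(x_0,\tau)$ be supported, with $r^0=\varphi(x_0)\notin N$, and put $y=\hat r^0$ and $t=\hat\tau/\tau_p$. Then*

$$v(y')=v(y)-t^T(y'-y)+O\big(\omega(|y'-y|)\big)\qquad\text{as }y'\to y.$$

*Proof.* The lower bound is (25). For the upper bound, put $\delta=|y'-y|$ and take supported points $x^a$ whose triples satisfy (18).

Given convex weights $\theta_a$, let $x$ be the convex combination of the $x^a$ with weights proportional to $\theta_a/g_p(x^a)$. Convexity, concavity and (18) give

$$\varphi_i(x)\le\frac{\sum_a\theta_ab_i^ar_i^a}{\sum_a\theta_ab_i^a}\le\sum_a\theta_ar_i^a+C_1\omega(\delta),\qquad i=1,\dots,p,$$

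where $C_1$ does not depend on $\theta$.

For small $\delta$, the point $y'-C_1\omega(\delta)\mathbf 1$ lies in $Q(y,2\delta)$. We may therefore choose $\theta$ so that $\sum_a\theta_a\hat r^a$ equals this point. Then $x$ is feasible for $(\mathrm P_{y'})$. The last estimate in (18) gives

$$\varphi_p(x)\le r_p^0-t^T(y'-y)+C\omega(\delta).\qquad\square$$

## 4. Concluding Remarks

When the objectives share a scale function, the hypotheses of Liang, Huang and Pardalos give more than efficiency. At almost every value, the Kuhn–Tucker weighted sum is minimized up to the error $\omega$. No error of smaller order is valid in general, so the quadratic estimate familiar from Alexandrov's theorem fails by exactly the factor $\ell$.

Differentiability entered the positive results only through Lemma 2.1. They therefore hold for any data satisfying (4), including nonsmooth convex–concave programs. Inequality (4) is the weighted form of the parametric reformulation of Jagannathan [14].

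Two questions remain. We have not determined which regularity assumptions on distinct functions $\alpha_i$ restore a power rate. We have also not decided whether the dimension bounds of Theorem 2.2 survive without comparable denominators.
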